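\documentclass[11pt]{article}
\usepackage[a4paper, total={5.5in, 9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{The Quadratic Cycle Cover Problem: hardness without gadgets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the quadratic cycle cover problem one partitions the nodes of a directed graph into cycles, and pays for every two arcs that are traversed in succession. De Meijer and Sotirov proved that minimizing this cost is strongly $\mathcal{NP}$-hard, and that no constant factor approximation exists unless $\mathcal{P}=\mathcal{NP}$.

In this paper we prove their theorem in a few lines, by a reduction from three-dimensional matching. The reduction has no auxiliary nodes and all costs are zero or one. Its graph is a directed triangle in which every node is replaced by the same number of copies.
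\end{abstract}

\section{Introduction}
A cycle cover of a directed graph is a collection of directed cycles whose node sets partition the nodes of the graph. When costs are attached to single arcs, a cheapest cycle cover is found by solving an assignment problem. In the quadratic cycle cover problem (\textsc{QCCP}) costs are attached to pairs of successive arcs. J\"ager and Molitor \cite{Jager} introduced this problem as a relaxation of the quadratic traveling salesman problem, and its $\mathcal{NP}$-hardness is due to Fischer et al.\ \cite{Fischer}.

Hardness is also known for several particular cost structures. Aggarwal et al.\ \cite{Aggarwal} treat costs given by turning angles. Galbiati et al.\ \cite{Galbiati} prove strong $\mathcal{NP}$-hardness and inapproximability for reload costs, which are paid when a cycle changes color. Baste et al.\ \cite{Baste} obtain hardness for reload costs on undirected graphs of maximum degree four, using variable gadgets, clause gadgets and further gadgets that absorb unused nodes. Dvo\v{r}\'ak \cite{Dvorak} gives a complexity dichotomy for directed cycle covers with forbidden transitions. One $\mathcal{NP}$-complete problem of this type asks for a cycle cover without cycles of length two \cite[Problem GT13]{GareyJohnson}. Problems with forbidden transitions are special cases of the \textsc{QCCP}, so quoting their hardness would only move the work elsewhere. We use none of these results.

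De Meijer and Sotirov \cite[Theorem 1]{MeijerSotirov} show that the \textsc{QCCP} is strongly $\mathcal{NP}$-hard and has no constant factor approximation unless $\mathcal{P}=\mathcal{NP}$. They start from the quadratic assignment problem. Each facility becomes a group of cells tied together by inner cycles, and every two groups are joined through a connection node and a relink node. Large penalties force all cells of a group to select the same location. Inapproximability is then inherited from a theorem of Sahni and Gonzalez \cite{SahniGonzalez}.

\paragraph{Main results and outline.}
We give a short proof of the theorem of de Meijer and Sotirov. It rests on one observation: two successive arcs form a triple of nodes, and in a cyclic graph with three equal layers, the triples that a cycle cover forms around the middle layer always partition the nodes. Hence there is no consistency condition for a gadget to enforce. The only result that the proof quotes is the $\mathcal{NP}$-completeness of three-dimensional matching, one of Karp's original problems \cite{Karp}. In particular, it needs no earlier inapproximability theorem.

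The ingredients are classical. A three-dimensional assignment is written as a pair of ordinary assignments with a bilinear cost by Frieze \cite{Frieze}, see also \'Custi\'c et al.\ \cite{Custic}. Creating a gap from a decision problem is the method of \cite{SahniGonzalez}, and Crama and Spieksma \cite{Crama} prove inapproximability of three-dimensional assignment. What we add is that the two assignments fit on successive arcs of a cycle cover. We are not aware of an earlier use of this reduction for the \textsc{QCCP}, although we know \cite{Aggarwal, Dvorak, Fischer, Galbiati} only through the statements of their results.

Section \ref{SecQCCP} contains the complete proof. Section \ref{SecVariants} gives two variants on which that proof does not depend: one has positive costs and an exponential gap, and the other starts directly from satisfiability.

\subsection*{Notation}
We write $G=(N,A)$ for a directed graph with $n$ nodes and $m$ arcs. All graphs that we construct are free of loops and parallel arcs. An ordered pair of arcs $(e,f)$ is called successive if $f$ starts at the node where $e$ ends. For $e=(i,j)$ and $f=(j,k)$, the matrix entry $Q_{ef}$ is also written as $Q_{ij,jk}$.

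\section{The Quadratic Cycle Cover Problem} \label{SecQCCP}
In this section we define the two problems involved and prove the theorem.

The input of the \textsc{QCCP} consists of a directed graph $G$ and a matrix $Q\in\mathbb{R}^{m\times m}$ that vanishes outside the successive pairs. Let $X\subseteq\{0,1\}^m$ be the set of characteristic vectors of cycle covers, i.e., of arc sets in which every node has exactly one entering and one leaving arc. The task is to find a cycle cover that attains
\[
OPT(Q):=\min\{x^TQx \mid x\in X\}.
\]
An $\alpha$-approximation algorithm runs in polynomial time and, for every feasible instance with nonnegative integer costs, returns some $x\in X$ with $x^TQx\le\alpha\cdot OPT(Q)$.

The input of three-dimensional matching (\textsc{3DM}) consists of disjoint sets $I,J,K$ of the same size $q$ and a set of triples $T\subseteq I\times J\times K$. The question is whether $T$ contains a perfect matching, i.e., a set of triples that partition $I\cup J\cup K$. This problem is $\mathcal{NP}$-complete \cite{Karp}, see also \cite[Problem SP1]{GareyJohnson}.

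\begin{theorem} \label{Main}
The \textsc{QCCP} is strongly $\mathcal{NP}$-hard. Unless $\mathcal{P}=\mathcal{NP}$, it has no $\alpha$-approximation algorithm for any constant $\alpha\ge1$. Both statements hold already for costs in $\{0,1\}$.
\end{theorem}

\begin{proof}
Given an instance of \textsc{3DM}, define $G$ by
\[
N:=I\cup J\cup K,\qquad A:=(I\times J)\cup(J\times K)\cup(K\times I).
\]
Set $Q_{ij,jk}:=1$ for all $(i,j,k)\in(I\times J\times K)\setminus T$, and set all other entries of $Q$ to zero. This instance is built in polynomial time, and it is feasible because $N$ can be split into $q$ directed triangles. We claim that
\begin{equation} \label{Equiv}
OPT(Q)=0 \quad\Longleftrightarrow\quad T \text{ contains a perfect matching.}
\end{equation}

If $M\subseteq T$ is a perfect matching, then the triangles $i\to j\to k\to i$ with $(i,j,k)\in M$ form a cycle cover of cost zero.

Conversely, take a cycle cover of cost zero. In this cover, each $j\in J$ has a predecessor $p(j)\in I$ and a successor $s(j)\in K$, and $(p(j),j,s(j))\in T$ because the cost is zero. Distinct nodes have distinct predecessors and distinct successors, so these $q$ triples are pairwise disjoint. Hence they partition the $3q$ nodes, which proves \eqref{Equiv}.

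As all costs are $0$ or $1$, strong $\mathcal{NP}$-hardness follows from \eqref{Equiv}. An $\alpha$-approximation algorithm returns a cover of cost zero exactly when $OPT(Q)=0$, so it would decide \textsc{3DM} in polynomial time.
\end{proof}

\begin{remark}
A cover of cost zero may contain cycles longer than triangles. The proof does not have to exclude them, since the arcs from $K$ to $I$ only serve to close the paths $p(j)\to j\to s(j)$ and do not affect the cost.
\end{remark}

\section{Variants of the Reduction} \label{SecVariants}
In this section we show that Theorem \ref{Main} depends neither on instances with optimal value zero nor on the choice of \textsc{3DM} as the starting point.

\subsection{Positive Costs and Complete Graphs}
Approximation ratios are sometimes defined only for instances with a positive optimum. A shift of the costs covers this convention as well.

\begin{proposition} \label{Positive}
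Let $\alpha(n)$ be a positive integer that is computable in time polynomial in $n$, for example a constant or $2^n$. Unless $\mathcal{P}=\mathcal{NP}$, the \textsc{QCCP} has no $\alpha(n)$-approximation algorithm, even on complete directed graphs in which every successive pair has a positive integer cost.
\end{proposition}

\begin{proof}
Add all missing arcs to the graph in the proof of Theorem \ref{Main}, and extend $Q$ by giving cost $1$ to every successive pair that contains a new arc. A cover that uses a new arc has positive cost, so \eqref{Equiv} remains valid.

Let $L:=n\,\alpha(n)$. Put $Q'_{ef}:=1+LQ_{ef}$ for successive pairs $(e,f)$, and $Q'_{ef}:=0$ otherwise. A cycle cover contains exactly one successive pair at each node, so
\[
x^TQ'x=n+L\cdot x^TQx\qquad\text{for all }x\in X.
\]
If $T$ contains a perfect matching, then $OPT(Q')=n$, and an $\alpha(n)$-approximation algorithm returns a cover of cost at most $L$. Otherwise, every cover costs at least $n+L$. Thus the algorithm would decide \textsc{3DM}.
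\end{proof}

For constant $\alpha$ these costs are $\mathcal{O}(n)$, so in that case the proposition also holds when the costs are written in unary.

\subsection{A Reduction from Satisfiability}
Theorem \ref{Main} can also be derived from the $\mathcal{NP}$-completeness of satisfiability \cite{Cook} alone. Here we borrow from \cite{Baste, MeijerSotirov} the idea of charging for a switch between prescribed cycles, and we absorb unused nodes by the doubling trick from matching theory.

\begin{proof}[Second proof of Theorem \ref{Main}]
Take a formula in conjunctive normal form. After adding the clause $v\vee\neg v$ for each variable $v$, every literal occurs. Create a node for each variable, for each clause $c$, and for each occurrence $(\ell,c)$ of a literal $\ell$ in $c$. For each literal $\ell$, draw a directed cycle $C_\ell$ through its variable and all occurrences of $\ell$. Join each occurrence to its clause by a $2$-cycle. Finally, take two copies of this graph and join each occurrence to its twin by a $2$-cycle.

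Call all these cycles basic. Two basic cycles share at most one node, so each arc lies on exactly one of them. A successive pair costs $0$ if both arcs lie on the same basic cycle, and $1$ otherwise. The covers of cost zero are then exactly the partitions of the nodes into basic cycles.

Given a satisfying assignment, make the same choices in both copies: take $C_\ell$ for every false literal $\ell$, and pair each clause with one of its true occurrences. Pair the remaining occurrences with their twins. This is a cover of cost zero. Conversely, a cover of cost zero contains, in the first copy, exactly one of $C_v$ and $C_{\neg v}$ for each variable $v$. Declare the corresponding literal false. Each clause $c$ of that copy is paired with some occurrence $(\ell,c)$. Then $C_\ell$ is not in the cover, so $\ell$ is true and $c$ is satisfied.

If the graph has no cycle cover, which can be tested in polynomial time, then the formula is unsatisfiable. Otherwise, it is satisfiable exactly when $OPT(Q)=0$, and we conclude as before.
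\end{proof}

\section{Conclusion}
We have shown that three-dimensional matching is the question whether the \textsc{QCCP} has a solution of cost zero on a cyclic graph with three equal layers. The single equivalence \eqref{Equiv} gives both the strong $\mathcal{NP}$-hardness and the inapproximability established in \cite{MeijerSotirov}. The graph depends only on the size of the instance, so the difficulty of the problem lies entirely in the cost matrix. By Proposition \ref{Positive}, it persists for complete graphs, positive costs and exponential approximation factors.

\end{document}
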